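\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}_m}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BL}{\mathrm{BL}^m(\R^d)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Optimal rates for low rank thin plate splines:\\ arbitrary designs and thin plate regression splines}
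\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach (2026) proved that a thin plate spline of order $m$ in $\R^d$, restricted to a truncated Demmler-Reinsch basis (TDRB), attains the rate $n^{-2m/(2m+d)}$ on quasi-uniform designs. He left open whether this holds for the thin plate regression splines (TPRS) of Wood (2003), the standard choice in practice. We extend his theorem in both respects. The TDRB smoother attains the rate on all designs with a bounded moment of order greater than $2m-d$, and no estimator does so under a moment of order $2m-d$. For $d=1$, TPRS attain the rate on the same designs. In every dimension they attain it under Bach's assumptions, and for random designs with a density bounded above and below. For designs that fill a compact set with interior points, truncating in Wood's way costs at most a fixed number of basis functions and a factor $1+o(1)$ in maximum risk; for even $d$ this statement excludes finitely many units of length. On the other hand, for every $d\ge2$ there are bounded designs on which TPRS are inconsistent even when all but a fixed number of eigenvectors are retained. Thus TPRS share the guarantee of the TDRB smoother for all bounded designs if and only if $d=1$.
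\end{abstract}

\section{Low rank thin plate spline smoothing}

Consider responses $y_1,\dots,y_n\in\R$ at inputs $x_1,\dots,x_n\in\R^d$, and fix an integer $m>d/2$. Write $\cP_{m-1}$ for the polynomials of degree less than $m$, and $M$ for the dimension of this space. We always assume that the inputs are distinct and that no nonzero element of $\cP_{m-1}$ vanishes at all of them. The thin plate spline \citep{duchon,wahba} minimizes
\begin{align}\label{eq:PLS}
\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda J_m(f),\qquad J_m(f)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{\R^d}(D^\alpha f)^2,
\end{align}
over the Beppo Levi space $\BL$ of continuous functions with $J_m(f)<\infty$. Let $\eta$ be the usual fundamental solution of $(-\Delta)^m$, a constant multiple of $\|x\|^{2m-d}$ for odd $d$ and of $\|x\|^{2m-d}\log\|x\|$ for even $d$. Let $E=\{\eta(x_i-x_j)\}$, and let $T$ be the design matrix of a basis $t_1,\dots,t_M$ of $\cP_{m-1}$. The minimizer lies in the $n$-dimensional space of natural splines
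\[
\cS_n=\Big\{p+\sum_{j=1}^n c_j\eta(\cdot-x_j):\ p\in\cP_{m-1},\ T^tc=0\Big\}.
\]

Low rank methods save computation by minimizing \eqref{eq:PLS} over a subspace of $\cS_n$. The thin plate regression splines (TPRS) of \citet{wood}, which are the default in the \texttt{R} package \texttt{mgcv}, first restrict $c$ to the span of the $k$ eigenvectors of $E$ whose eigenvalues are largest in magnitude, and then impose $T^tc=0$. The truncated Demmler-Reinsch basis (TDRB) smoother of \citet{bach} imposes the constraint first and truncates afterwards. Theorem~1 of \citet{bach} states that its mean squared error at the inputs is $O(n^{-2m/(2m+d)})$ for suitable $\lambda$ and $k\gtrsim n^{d/(2m+d)}$. The proof uses the eigenvalue bounds of \citet{utreras} and therefore requires quasi-uniform inputs on a bounded Lipschitz domain. This excludes, for example, independent uniform inputs. Bach also points out that a corresponding theory for TPRS appears considerably harder, although the two smoothers behave almost identically in his simulations.

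Spectral truncation is well understood for positive definite kernels. \citet{amini} gives the exact maximum risk of truncated kernel ridge regression in terms of the eigenvalues of the kernel matrix, and \citet{xuwang} bound the error of truncating the Mercer expansion in a smoothing spline model. These results do not cover TPRS, because $E$ is indefinite and the constraint removes $M$ directions from the leading eigenspace of $E$. The removed directions may be smooth and need not be close to polynomials. We know of no earlier proof of a convergence rate for TPRS. Our contributions are the following.

\begin{itemize}
\item We replace the design assumptions of \citet{bach} by a single moment bound and show that its exponent is sharp (Theorem~\ref{thm:TDRB}).
\item We prove the optimal rate for TPRS, under the same moment bound if $d=1$ (Theorem~\ref{thm:uni}), and under a condition much weaker than quasi-uniformity in any dimension (Theorem~\ref{thm:reg}). We also show that TPRS typically lose nothing in the leading constant (Theorem~\ref{thm:sharp}).
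\item We show that for $d\ge2$ there are designs on which the TDRB smoother attains the rate while TPRS are inconsistent (Theorem~\ref{thm:fail}).
\end{itemize}

Section~\ref{sec:TDRB} treats the TDRB smoother and Section~\ref{sec:TPRS} treats TPRS. Section~\ref{sec:fail} gives the counterexample, and Section~\ref{sec:disc} is a discussion. The proofs are collected in Appendix~\ref{sec:app}.

\section{The TDRB smoother on arbitrary designs}\label{sec:TDRB}

We begin with notation. Let $\nu_n$ be the empirical measure of the inputs, and let $(\cdot,\cdot)_n$ and $\|\cdot\|_n$ be the inner product and norm of $L^2(\nu_n)$. The symbol $\perp$ refers to this inner product. Let $\cB$ be the symmetric bilinear form with $\cB(f,f)=J_m(f)$. We identify a natural spline with its vector of values at the inputs. Then $\cS_n=\R^n$, and $\cP_{m-1}$ becomes the column space $\cT$ of $T$.

A Demmler-Reinsch basis is an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $\cS_n$ that diagonalizes $\cB$, with diagonal entries $0=\gamma_1=\dots=\gamma_M<\gamma_{M+1}\le\dots\le\gamma_n$. We put $\gamma_{n+1}=\infty$. The TDRB smoother uses the space $\cD_k=\mathrm{span}(\varphi_1,\dots,\varphi_k)$. To compare it with other spaces we use the following quantity.

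\begin{definition}\label{def:tau}
For a linear space $\cV$ with $\cT\subseteq\cV\subseteq\cS_n$, let $\cV'=\cV\cap\cT^\perp$, and let $\cV''$ be the $\cB$-orthogonal complement of $\cV'$ in $\cT^\perp$. The truncation error $\tau(\cV)$ is the smallest $\tau\ge0$ such that $\|f\|_n^2\le\tau J_m(f)$ for all $f\in\cV''$.
\end{definition}

Our assumptions are as follows. The first is in force throughout.
\begin{itemize}
\item[A1)] $y_i=f_0(x_i)+\epsilon_i$, where $J_m(f_0)\le L^2$ and the errors are centered and uncorrelated with variance $\sigma^2$. Here $L,\sigma>0$.
\item[A2)] There are constants $\kappa>2m-d$ and $B$ with $n^{-1}\sum_{i=1}^n\|x_i\|^\kappa\le B$.
\item[A3)] $\lambda_n\asymp n^{-2m/(2m+d)}$ and $n^{d/(2m+d)}\lesssim k_n\le n$.
\end{itemize}
If $\widehat f$ minimizes \eqref{eq:PLS} over $\cV$, its maximum risk is
\[
R_\lambda(\cV)=\sup_{J_m(f_0)\le L^2}\mathbb E\|\widehat f-f_0\|_n^2.
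\]
For random inputs, risks are conditional on the inputs. Put
\[
b_\lambda(t)=\frac{\lambda^2t}{(\lambda+t)^2},\qquad V_k(\lambda)=\frac{\sigma^2}n\sum_{j=1}^k(1+\lambda\gamma_j)^{-2}.
\]
On $[0,\infty)$ we have $b_\lambda(t)\le\min(t,\lambda/4)$ and $|b_\lambda'(t)|\le1$.

\begin{proposition}\label{prop:risk}
Let $\cT\subseteq\cV\subseteq\cS_n$ and $\dim\cV=k$. Then:
\begin{enumerate}[i)]
\item $\tau(\cV)\ge\tau(\cD_k)=1/\gamma_{k+1}$.
\item $R_\lambda(\cV)\le L^2\{\lambda/4+\tau(\cV)\}+V_k(\lambda)$.
\item $R_\lambda(\cD_k)=L^2\max\{1/\gamma_{k+1},\ \max_{j>M}b_\lambda(1/\gamma_j)\}+V_k(\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

Part iii) is Theorem~1 of \citet{amini} with an unpenalized polynomial part added.

\begin{theorem}\label{thm:TDRB}
\begin{enumerate}[i)]
\item Under A2) there is $C=C(d,m,\kappa,B)$ such that, for $n\ge2$, $C\log n\le k\le n$ and $\lambda>0$,
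\begin{align}\label{eq:main}
R_\lambda(\cD_k)\le CL^2\big(\lambda+k^{-2m/d}\big)+\frac{C\sigma^2}{n}\big(\lambda^{-d/(2m)}+\log n\big).
\end{align}
In particular, A2) and A3) imply $R_{\lambda_n}(\cD_{k_n})=O(n^{-2m/(2m+d)})$.
\item There is a sequence of designs with $n^{-1}\sum_i\|x_i\|^{2m-d}=O(1)$ for which, with Gaussian errors,
\[
n^{2m/(2m+d)}\inf_{\widehat f}\sup_{J_m(f_0)\le L^2}\mathbb E\|\widehat f-f_0\|_n^2\to\infty,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:TDRB}.
\end{proof}

A Sobolev function of order $m$ on a bounded Lipschitz domain extends to $\BL$, so part i) contains the theorem of \citet{bach}. It covers every bounded design, and almost surely it covers independent identically distributed inputs with a finite moment of order $\kappa$. The tool that replaces quasi-uniformity is the adaptive partition of \citet{birman}, which is standard in the spectral theory of polyharmonic operators with general measures \citep[see][]{kessebohmer,nursultanov}.

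\section{Thin plate regression splines}\label{sec:TPRS}

Let $A=E/n$. Order its eigenvalues so that $|\mu_1|\ge\dots\ge|\mu_n|$, breaking ties arbitrarily, and put $\mu_{n+1}=0$. Let $\cU_k$ be the span of the first $k$ orthonormal eigenvectors. TPRS minimize \eqref{eq:PLS} over
\[
\cW_k=\cT+A(\cU_k\cap\cT^\perp).
\]
By Proposition~\ref{prop:risk}, a convergence rate follows from a bound on $\tau(\cW_k)$. In one dimension such a bound holds without any assumption on the inputs and without any unspecified constant.

\begin{theorem}\label{thm:uni}
Let $d=1$ and $2m+1\le k\le n$. For every design, $\dim\cW_k=k$ and
\[
\tau(\cD_k)\le\tau(\cW_k)\le\tau(\cD_{k-m}).
\]
Consequently, Theorem~\ref{thm:TDRB}~i) holds with $\cW_k$ in place of $\cD_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uni}.
\end{proof}

In higher dimensions some assumption is unavoidable, as Section~\ref{sec:fail} will show. It suffices that the inputs are spread evenly at a coarse scale.
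\begin{itemize}
\item[A4)] The inputs lie in the closure of a bounded open set $\Omega$. There are $c_0,r_0>0$ such that every ball of radius $r\le r_0$ centered in $\overline\Omega$ contains a ball of radius $c_0r$ that lies in $\Omega$. There are $B_0$ and radii $h_n$ such that every ball $G$ of radius $h_n$ satisfies $\nu_n(G)\le B_0h_n^d$, and also $\nu_n(G)\ge h_n^d/B_0$ if $G\subseteq\Omega$.
\end{itemize}

\begin{theorem}\label{thm:reg}
Under A4) there is $C$, depending only on $d,m,\Omega,B_0$, such that
\[
\tau(\cW_k)\le C\big(k^{-2m/d}+h_n^{2m}\big),\qquad 2M\le k\le n.
\]
If also $h_n=O(n^{-1/(2m+d)})$ and A3) holds, then $R_{\lambda_n}(\cW_{k_n})=O(n^{-2m/(2m+d)})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Quasi-uniform inputs on a bounded Lipschitz domain satisfy A4) with $h_n\asymp n^{-1/d}$. Hence the theorem of \citet{bach} is true for TPRS with its hypotheses unchanged. Independent inputs from a density that is bounded above and away from zero on such a domain satisfy A4) with $h_n\asymp(\log n/n)^{1/d}$, almost surely for large $n$, by Chernoff's inequality and a union bound.

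We next compare the risks themselves. This needs no uniformity of the design at all.
\begin{itemize}
\item[A5)] The inputs lie in a compact set $X$ with nonempty interior, and $\liminf_n\nu_n(G)>0$ for every open set $G$ that meets $X$.
\end{itemize}
Almost surely, A5) holds for independent inputs from any atomless distribution with support $X$. Let $\cH_X$ be the closed linear span of the point masses $\delta_x$, $x\in X$, in the Sobolev space $H^{-m}(\R^d)$.

\begin{definition}
The set $X$ is critical if $\eta*\zeta$ vanishes on $X$ for some nonzero $\zeta\in\cH_X$.
\end{definition}

\begin{proposition}\label{prop:crit}
Let $X$ be compact with nonempty interior. If $d$ is odd, $X$ is not critical. If $d$ is even, $sX$ is critical for at most $\binom{2m}{d}$ values of $s>0$, and for at most four if $m=d=2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:crit}.
\end{proof}

These values of $s$ are the analogue of the degenerate scales of boundary integral equations. For the biharmonic single layer potential on planar curves, the bound four is due to \citet{costabel}; see also \citet{munnier}.

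\begin{theorem}\label{thm:sharp}
Assume A5) with a set $X$ that is not critical. Then there are numbers $\eps_k\to0$ such that, for all sufficiently large $k$, all $n\ge k$ and all $\lambda,L,\sigma>0$,
\[
\tau(\cW_k)\le(1+\eps_k)\,\tau(\cD_{k-M}),\qquad R_\lambda(\cW_k)\le(1+\eps_k)\,R_\lambda(\cD_{k-M}).
\]
In particular, A3) implies $R_{\lambda_n}(\cW_{k_n})=O(n^{-2m/(2m+d)})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}\label{rem:square}
For $m=d=2$ the unit square is not critical; see the end of Appendix~\ref{app:crit}. Thus Theorem~\ref{thm:sharp} applies to the setting of the simulations in \citet{bach}.
\end{remark}

\section{A counterexample for multivariate inputs}\label{sec:fail}

Theorem~\ref{thm:uni} has no analogue for $d\ge2$, whatever the order of the penalty.

\begin{theorem}\label{thm:fail}
Let $d\ge2$. There are $f_0\in C_c^\infty(\R^d)$, $c>0$ and, for every sufficiently large $n$, a design in $[-1,1]^d$ such that
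\[
\inf_{w\in\cW_k}\|w-f_0\|_n\ge c\qquad\text{for all }k\le n-mM.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

The bound concerns the space $\cW_k$ itself. It therefore holds for every data-driven choice of $\lambda$ and of $k\le n-mM$, and even without noise. On the same designs the TDRB smoother attains the rate $n^{-2m/(2m+d)}$ with $k\asymp n^{d/(2m+d)}$.

The inputs lie very close to a hyperplane. Their heights above it are proportional to a smooth function plus a few spikes. The eigenvectors retained by TPRS are nearly orthogonal to the spikes, so the constraint $T^tc=0$ removes the smooth function. The polynomial part of the model can restore it only together with the spikes.

\section{Discussion}\label{sec:disc}

The results show when it matters whether the polynomial constraints are imposed before or after truncation.
\begin{itemize}
\item Designs: The TDRB smoother attains the rate $n^{-2m/(2m+d)}$ on every bounded design. TPRS do so if and only if $d=1$. The stronger algebraic optimality established by \citet{bach} thus has statistical consequences.
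\item Practice: On the designs of Theorem~\ref{thm:sharp}, TPRS with $M$ additional basis functions are asymptotically at least as good as the TDRB smoother in maximum risk. This is in line with the close agreement of the two methods in simulations.
\item Choice of $k$: The order $n^{d/(2m+d)}$ cannot be lowered in general. Any space of dimension $k$ is orthogonal to a nonzero element of $\cD_{k+1}$, so its maximum risk is at least $L^2/\gamma_{k+1}$. For quasi-uniform designs this is of order $k^{-2m/d}$ \citep{utreras}.
\item Scope: Our upper bounds are for deterministic $\lambda$ and for the eigendecomposition of the full matrix $E$, as in \citet{wood}. Theorem~\ref{thm:reg} includes critical domains, but we do not know whether the constant in Theorem~\ref{thm:sharp} persists there.
\end{itemize}

\appendix
\section{Appendix}\label{sec:app}

Throughout, $a=2m-d$ and $q=\lfloor a/2\rfloor\le m-1$. We write $H$ for the orthogonal projector onto $\cT$ and $P=I-H$. For $v\in\R^n$, $v\nu_n$ is the measure $n^{-1}\sum_iv_i\delta_{x_i}$. Positive constants $c,C$ may change from line to line. We use three standard facts.

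\begin{itemize}
\item[F1)] The natural spline with given values at the inputs minimizes $J_m$ among all interpolants. For $v\in\cT^\perp$, the natural spline with values $Av$ is $\eta*(v\nu_n)$, and $\cB(Av,f)=(v,f)_n$ for all $f\in\BL$ \citep{duchon}. By Cauchy-Schwarz,
\begin{align}\label{eq:dual}
(v,f)_n^2\le(v,Av)_n\,J_m(f),\qquad v\in\cT^\perp.
\end{align}
It also follows that $PA\varphi_j=\varphi_j/\gamma_j$ for $j>M$ \citep[cf.][Proposition 2]{bach}. Thus $A$ is positive definite on $\cT^\perp$ and has at least $n-M$ positive eigenvalues.

\item[F2)] Let $X$ be compact. By elliptic regularity, $\zeta\mapsto\eta*\zeta$ is continuous from $\cH_X$ to $H^m_{\rm loc}(\R^d)$. Hence $\cE(\zeta,\zeta')=\langle\zeta,\eta*\zeta'\rangle$ is a bounded symmetric form on $\cH_X$. If $\zeta$ is finitely supported and annihilates $\cP_q$, then $\cE(\zeta,\zeta)=(2\pi)^{-d}\int|\widehat\zeta(\omega)|^2\|\omega\|^{-2m}d\omega$ \citep[Chapter 8]{wendland}, so
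\begin{align}\label{eq:coercive}
\cE(\zeta,\zeta)\ge\|\zeta\|_{-m}^2:=(2\pi)^{-d}\int|\widehat\zeta(\omega)|^2(1+\|\omega\|^2)^{-m}d\omega.
\end{align}
If $X$ has interior points, \eqref{eq:coercive} extends to all $\zeta\in\cH_X$ that annihilate $\cP_q$: approximate by finitely supported measures and correct their moments on a fixed unisolvent subset of $X$.

\item[F3)] For a cube $Q$ of side $\ell$ and $f\in\BL$ there is $p\in\cP_{m-1}$ with $\sup_Q|f-p|^2\le C\ell^aJ_{m,Q}(f)$. Here $C=C(d,m)$, and $J_{m,Q}$ is the penalty integrated over $Q$ \citep[Section 4.3]{brenner}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:risk} (Risk of a subspace)}\label{app:risk}

\begin{proof}
Since $\cD_k''=\mathrm{span}(\varphi_{k+1},\dots,\varphi_n)$, we have $\tau(\cD_k)=1/\gamma_{k+1}$. For $k<n$ the space $\cV''$ has codimension $k-M$ in $\cT^\perp$, so it contains a nonzero element of $\mathrm{span}(\varphi_{M+1},\dots,\varphi_{k+1})$. This proves i).

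By F1) we may assume $f_0\in\cS_n$. Choose an orthonormal basis $\widetilde\varphi_1,\dots,\widetilde\varphi_k$ of $\cV$ that diagonalizes $\cB$, with nondecreasing diagonal entries $\widetilde\gamma_j$. The min-max principle gives $\widetilde\gamma_j\ge\gamma_j$. The smoother matrix $S$ multiplies $\widetilde\varphi_j$ by $(1+\lambda\widetilde\gamma_j)^{-1}$ and vanishes on $\cV^\perp$. Thus the variance term $\sigma^2\mathrm{tr}(S^2)/n$ is at most $V_k(\lambda)$.

Write $f_0=p+f_1+f_2$ with $p\in\cT$, $f_1\in\cV'$ and $f_2\in\cV''$. Then $J_m(f_0)=J_m(f_1)+J_m(f_2)$, $Sp=p$, and
\begin{align}\label{eq:bias}
\|(I-S)f_1\|_n^2\le\max_{M<j\le k}b_\lambda(1/\widetilde\gamma_j)\,J_m(f_1),\qquad\|(I-S)f_2\|_n^2\le\tau(\cV)J_m(f_2).
\end{align}
The triangle inequality and Cauchy-Schwarz give ii).

For $\cV=\cD_k$, both the squared bias and $J_m$ are diagonal in the basis $\varphi_j$. The ratio of their $j$th entries is $b_\lambda(1/\gamma_j)$ for $M<j\le k$ and $1/\gamma_j$ for $j>k$. Since $b_\lambda(t)\le t$, this gives iii).
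\end{proof}

\subsection{Proof of Theorem~\ref{thm:TDRB} (Arbitrary designs)}\label{app:TDRB}

\begin{lemma}[Eigenvalue bound]\label{lem:eig}
Under A2), $\gamma_j\ge cj^{2m/d}$ for $j\ge C\log n$, where $n\ge2$ and $c,C$ depend only on $d,m,\kappa,B$. If the inputs lie in a fixed bounded set, the bound holds for all $j>M$, with $c$ depending only on $d$, $m$ and that set.
\end{lemma}

\begin{proof}
We follow the method of \citet{birman}. Give a half-open cube $Q$ of side $\ell$ the weight $\Phi(Q)=\ell^a\nu_n(Q)$. Fix $\eps>0$. Starting from a root cube $Q_0$, split every cube of weight greater than $\eps$ into $2^d$ equal cubes, and repeat. In generation $i$, at most $\min\{2^{id},2^{-ia}\Phi(Q_0)/\eps\}$ cubes are split. Summing over $i$, we end with a partition of $Q_0$ into at most $1+C\{\Phi(Q_0)/\eps\}^{d/(2m)}$ cubes of weight at most $\eps$.

As roots take $[-1,1)^d$ and, for $l\ge0$, the cubes of side $2^l$ that tile $[-2^{l+1},2^{l+1})^d\setminus[-2^l,2^l)^d$. A root of level $l$ has mass at most $B2^{-l\kappa}$ and weight at most $B2^{-l(\kappa-a)}$. Hence only $O(\log n)$ roots contain inputs. Summing a geometric series, we cover the inputs by $N_\eps\le C\log n+C\eps^{-d/(2m)}$ disjoint cubes of weight at most $\eps$. In the bounded case one root suffices, and $N_\eps\le1+C\eps^{-d/(2m)}$.

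By F3), the piecewise polynomials of degree less than $m$ on these cubes approximate every $f$ with squared $\|\cdot\|_n$-error at most $C\eps J_m(f)$. If $j>MN_\eps$, some nonzero $f\in\cD_j$ is orthogonal to all of them. Then $\|f\|_n^2\le C\eps\gamma_j\|f\|_n^2$. Taking $\eps$ to be a large multiple of $j^{-2m/d}$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TDRB}]
i) Lemma~\ref{lem:eig} and comparison with an integral give, for all $k$,
\begin{align}\label{eq:var}
V_k(\lambda)\le V_n(\lambda)\le C\sigma^2(\log n+\lambda^{-d/(2m)})/n.
\end{align}
They also give $\tau(\cD_k)\le Ck^{-2m/d}$ for $k\ge C\log n$. Now apply Proposition~\ref{prop:risk}.

ii) Fix an integer $K\ge1$ and let $b=\lceil(n/K^2)^{1/(2m+d)}\rceil$. For $l=1,\dots,K$, divide $[2^l,2^{l+1})^d$ into $b^d$ equal cells. In the concentric half-size cube of each cell put $\lfloor n2^{-la}/(Kb^d)\rfloor$ distinct inputs. This uses at most $n/2$ inputs. Put the others in general position in $[0,1]^d$. Then $n^{-1}\sum_i\|x_i\|^a\le C$ with $C$ independent of $K$.

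In each cell take a rescaled copy $\chi$ of a fixed smooth bump that equals one on the half-size cube. For $n$ large, depending on $K$,
\[
J_m(\chi)=C(2^l/b)^{-a},\qquad\|\chi\|_n^2\ge2^{-la}/(2Kb^d).
\]
The supports are disjoint, so $J_m(f)\le CKb^{2m}\|f\|_n^2$ on the span of the bumps. The parameter set therefore contains a $\|\cdot\|_n$-ball of dimension $D=Kb^d$ and squared radius $\varrho^2=cL^2/(Kb^{2m})$. By Assouad's lemma \citep[Section 2.7]{tsybakov}, the Gaussian minimax risk over such a ball is at least
\[
c\min(D\sigma^2/n,\varrho^2)\ge c\min(\sigma^2,L^2)\,K^{a/(2m+d)}\,n^{-2m/(2m+d)}.
\]
The constant does not depend on $K$. Let $K\to\infty$ sufficiently slowly with $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uni} (Univariate TPRS)}\label{app:uni}

The first lemma holds in every dimension and will be used again later.

\begin{lemma}[Discarded eigenvectors]\label{lem:tail}
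Let $2M\le k\le n$.
\begin{enumerate}[i)]
\item $|\mu_{k+1}|\le1/\gamma_{k+1-M}=\tau(\cD_{k-M})$.
\item $\cW_k''=P\,\cU_k^\perp$.
\item If $\|g\|_n^2\le tJ_m(g)$ for some $t\ge0$ and all $g\in\cU_k^\perp$, then $\dim\cW_k=k$ and $\tau(\cW_k)\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) We may assume $k<n$. At least $k+1-M$ of $\mu_1,\dots,\mu_{k+1}$ are positive. The span of their eigenvectors meets $\cT^\perp$ in dimension at least $k+1-2M$, and there $(v,Av)_n\ge|\mu_{k+1}|\|v\|_n^2$. By F1), the $(k+1-2M)$th largest eigenvalue of this form on $\cT^\perp$ is $1/\gamma_{k+1-M}$. Apply the min-max principle.

ii) By F1), $f\in\cT^\perp$ lies in $\cW_k''$ exactly when $f\perp\cU_k\cap\cT^\perp$, that is, when $f\in\cU_k^\perp+\cT$.

iii) The hypothesis forces $\cU_k^\perp\cap\cT=\{0\}$, so $\dim\cW_k''=n-k$. Moreover $\|Pg\|_n\le\|g\|_n$ and $J_m(Pg)=J_m(g)$.
\end{proof}

Now let $d=1$, so that $M=m$ and $a=2m-1$, and put $N=2m+1$. We will show that TPRS never discard a negative eigenvalue. The next proof adapts the knot insertion argument for total positivity \citep[cf.][]{deboor} to the projective line.

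\begin{lemma}[Minors]\label{lem:minors}
The determinants $\det\{|x_i-x'_j|^a\}$, for $x_1<\dots<x_N$ and $x_1'<\dots<x_N'$, are either all nonnegative or all nonpositive. They are nonzero when $x_i=x_i'$ for all $i$.
\end{lemma}

\begin{proof}
The substitution $x=\tan\theta$, $x'=\tan\phi$ replaces the kernel by $|\sin(\theta-\phi)|^a$, up to positive row and column factors. Fix $-\pi/2<\phi_1<\dots<\phi_N<\pi/2$ and consider the $\pi$-periodic function
\[
u(\theta)=\sum_{j=1}^Nc_j|\sin(\theta-\phi_j)|^a,\qquad c\ne0.
\]
Call the points $\phi_j+\pi\mathbb Z$ knots, and call them active if $c_j\ne0$. The $a$th derivative of $u$ jumps at active knots, so $u\not\equiv0$.

\emph{Step 1: divided differences.} A grid is a discrete $\pi$-periodic set with at least $2m+2$ points per period. A window consists of $2m+1$ consecutive grid points $\theta_0<\dots<\theta_{2m}$. Its span $(\theta_0,\theta_{2m})$ has length less than $\pi$. Put
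\[
\Delta u=\sum_{i=0}^{2m}\frac{u(\theta_i)}{\prod_{l\ne i}\sin(\theta_i-\theta_l)}.
\]
The coefficient of $u(\theta_i)$ has sign $(-1)^i$. Let $\theta_*$ be at distance less than $\pi/2$ from all $\theta_i$. In the variable $s=\tan(\theta-\theta_*)$, $\Delta u$ is a positive multiple of the ordinary divided difference of order $2m$ of $u/\cos^a(\theta-\theta_*)$. In this variable, the $j$th kernel is a polynomial of degree at most $a$ on the span if none of its knots lies there. Otherwise it is a positive multiple of $|s-s_j|^a$, whose divided difference is a positive B-spline value. Hence $\Delta u$ is a combination, with positive weights, of the $c_j$ belonging to the knots in the span.

Call a window \emph{positive} if $\Delta u>0$. Call it \emph{negative} if $\Delta u\le0$ and its span contains an active knot. In particular, a window with $\Delta u<0$ is negative.

\emph{Step 2: no grid has $2m+2$ windows, starting within one period, that are alternately positive and negative.} Suppose that it has, and insert a new grid point together with its translates. If no new point lies in the span of a window, the window is its own child. Otherwise it has two children, namely the first and the last $2m+1$ of the resulting $2m+2$ points. By the recursion for divided differences, $\Delta u$ is a combination with positive weights of its values on the children. The spans of the children cover the span of the parent.

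A positive window thus has a positive child. A negative window has a negative child: either some child has $\Delta u<0$, or all children have $\Delta u=0$ and one of them contains the active knot. The children of a later window start no earlier than those of an earlier window, and no window is of both types. So the alternation persists in the new grid.

After finitely many insertions each span contains at most one knot. The $2m+2$ windows then contain knots in nondecreasing order whose coefficients alternate strictly in sign, and this continues periodically. That requires $2m+2>N$ knots per period, a contradiction.

\emph{Step 3: signs.} If $u$ had strictly alternating signs at $N+1$ points of $(-\pi/2,\pi/2)$, the grid generated by these points would contradict Step 2. By \citet{jones}, if $N$ continuous functions on an interval are linearly independent and each combination has at most $N-1$ sign changes, then their collocation determinant at increasing points does not take both signs. For fixed $\phi_1,\dots,\phi_N$, our determinant therefore has a well defined weak sign, and it is not identically zero. By continuity this sign is locally constant in $(\phi_1,\dots,\phi_N)$, hence constant.

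\emph{Step 4: nonsingularity.} Suppose that $u$ vanishes at all knots. Replacing $u$ by $-u$ if necessary, choose $\theta$ with $u(\theta)>0$, and take the grid generated by the knots and $\theta$. On the $2m+1$ windows containing $\theta$, the signs of $\Delta u$ are $+,-,\dots,+$. The next window consists of $N$ knots and has $\Delta u=0$. By Step 2 it is not negative, so its $N-2$ interior knots are inactive. Evaluating $u$ at the remaining two knots shows that they are inactive too. This contradicts $c\ne0$.
\end{proof}

The inertia of matrices $\{|x_i-x_j|^a\}$ was studied by \citet{dyn}. What we need in addition is the position of the negative eigenvalues in the order of magnitude. We obtain it by the compound matrix method of \citet{gantmacher}.

\begin{lemma}[Negative eigenvalues]\label{lem:neg}
For $d=1$ and $n\ge N$, the matrix $E$ is nonsingular and has exactly $m$ negative eigenvalues. Exactly $m$ of $\mu_1,\dots,\mu_N$ are negative.
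\end{lemma}

\begin{proof}
For $n=N$, Lemma~\ref{lem:minors} and connectedness show that $E$ is nonsingular and that its inertia does not depend on the inputs. Let $m$ inputs tend to $0$ and another $m$ tend to $1$. The divided differences of their point masses converge in $H^{-m}$ to multiples of $\delta_0^{(j)}$ and $\delta_1^{(j)}$, $0\le j<m$. The matrix of $\cE$ on these $2m$ distributions has two zero diagonal blocks, because the derivatives of $\eta$ up to order $2m-2$ vanish at zero. Its spectrum is therefore symmetric. By \eqref{eq:coercive} it has $m$ positive eigenvalues, and so it has $m$ negative ones. Thus $E$ has at least $m$ negative eigenvalues for $n=N$, and by interlacing for all $n\ge N$. With F1), the first assertion follows.

Let $n>N$ and let $E^{[N]}$ be the matrix of all $N\times N$ minors of $E$. By Lemma~\ref{lem:minors}, one of $\pm E^{[N]}$ is nonnegative with positive diagonal. We claim that it is irreducible. For a set $I$ of $N+1$ indices, the principal submatrix $E_I$ is invertible and has nonzero off-diagonal entries. Hence $E_I^{-1}$ is not block diagonal after any permutation, and the graph of its nonzero entries is connected. By Cramer's rule, these entries are nonzero multiples of the entries of $E^{[N]}$ indexed by subsets of $I$. Any two $N$-sets are joined by a chain of single exchanges, which proves the claim.

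Let $W_s$ be diagonal with $N$ entries equal to $1$ and the others equal to $s\in[0,1]$. For $s>0$ one of $\pm(W_sEW_s)^{[N]}$ is primitive. Its eigenvalues are, up to that sign, the products of $N$ eigenvalues of $W_sEW_s$. By the Perron-Frobenius theorem, the $N$th largest eigenvalue magnitude of $W_sEW_s$ strictly exceeds the $(N+1)$st. This also holds for $s=0$, where the rank is $N$. So the number of negative eigenvalues among the leading $N$ is constant on $[0,1]$. At $s=0$ it equals $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Let $\cU_-$ be the span of the eigenvectors of $A$ with negative eigenvalues. By Lemma~\ref{lem:neg}, $\cU_-\subseteq\cU_k$ and $\dim\cU_-=m$. By F1), $\R^n=\cU_-\oplus\cT^\perp$. Given $g\in\cU_k^\perp$, choose $u\in\cU_-$ with $v=g-u\in\cT^\perp$. Since $g$ is orthogonal to $u$ and to $Au$,
\[
(v,g)_n=\|g\|_n^2,\qquad(v,Av)_n=(g,Ag)_n+(u,Au)_n\le|\mu_{k+1}|\,\|g\|_n^2.
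\]
Now \eqref{eq:dual} gives $\|g\|_n^2\le|\mu_{k+1}|J_m(g)$. Lemma~\ref{lem:tail} and Proposition~\ref{prop:risk}~i) yield the dimension and the bounds on $\tau(\cW_k)$. The risk bound follows from Proposition~\ref{prop:risk}~ii), Lemma~\ref{lem:eig} and \eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg} (Multivariate TPRS)}\label{app:reg}

Write $h=h_n$. By covering and packing, the mass bounds in A4) hold for all radii $r\ge h$, with other constants. By Markov's inequality, a polynomial of bounded degree on a ball of radius $r$ exceeds half its maximal absolute value on a sub-ball of radius $cr$. Hence there is $C_1$ such that
\begin{align}\label{eq:norming}
\int_Gp^2\,d\nu_n\ge cr^d\sup_Gp^2\qquad\text{for all }p\in\cP_{2m}\text{ and all balls }G\subseteq\Omega\text{ of radius }r\ge C_1h.
\end{align}
We may assume $C_1\ge1$, and we put $s=2C_1h$. The following lemma is a variant of the approximation scheme of \citet{devore}.

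\begin{lemma}[Discretization]\label{lem:disc}
Let $\phi\in C_c^\infty(\Omega)$ have support at distance more than $\sqrt d\,s$ from $\partial\Omega$, and let $\psi=(-\Delta)^m\phi$. There is $w\in\R^n$ with
\[
\|w\|_n\le C\|\psi\|_{L^2},\qquad\|Aw-\phi\|_n\le Cs^{2m}\|\psi\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Tile $\R^d$ by the cubes $Q_j=s(j+[0,1)^d)$, $j\in\mathbb Z^d$. Put $w=0$ on the cubes that miss the support of $\psi$. Every other cube lies in $\Omega$, and \eqref{eq:norming} gives $\int_{Q_j}p^2d\nu_n\ge c\int_{Q_j}p^2dx$ for $p\in\cP_{2m}$. By the Riesz representation theorem we can choose $w$ on $Q_j$ so that
\[
\zeta_j=(w\nu_n-\psi\,dx)|_{Q_j}\ \text{ annihilates }\cP_{2m},\qquad\int_{Q_j}w^2d\nu_n\le C\int_{Q_j}\psi^2dx.
\]
This proves the first bound. As $\nu_n(Q_j)\le Cs^d$, the total variation of $\zeta_j$ is at most $Cs^{d/2}\|\psi\|_{L^2(Q_j)}$.

The difference $\eta(sx)-s^a\eta(x)$ is a polynomial of degree at most $a$. Moreover, $\eta$ is locally bounded and its derivatives of order $2m+1$ are $O(\|x\|^{-d-1})$. Rescaling to unit cubes, and using Taylor's formula for distant cubes, we obtain
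\[
\sup_{Q_i}|\eta*\zeta_j|\le Cs^{a+d/2}(1+\|i-j\|)^{-d-1}\|\psi\|_{L^2(Q_j)}.
\]
Since $\eta*\psi=\phi$, we have $Aw-\phi=\sum_j\eta*\zeta_j$ at the inputs. Young's inequality on $\mathbb Z^d$ gives
\[
\|Aw-\phi\|_n^2\le Cs^d\,s^{2a+d}\|\psi\|_{L^2}^2=Cs^{4m}\|\psi\|_{L^2}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\mu=|\mu_{k+1}|$. Lemmas~\ref{lem:eig} and~\ref{lem:tail} give $\mu\le Ck^{-2m/d}$. Put $\ell=K\max(s,\mu^{1/(2m)})$, where $K$ is a large constant chosen below. The constants $c,C$ in this proof do not depend on $K$. We show that $\tau(\cW_k)\le C\ell^{2m}$. If $\ell>r_0$, this follows from $\tau(\cW_k)\le1/\gamma_{M+1}\le C$. So let $\ell\le r_0$, and fix $g\in\cU_k^\perp$, regarded as a natural spline.

Tile $\R^d$ by cubes of side $\ell$, and let $Q$ range over those containing an input. Let $3Q$ be the concentric cube of side $3\ell$, and let $p_Q\in\cP_{m-1}$ approximate $g$ on $3Q$ as in F3). Put
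\[
\alpha_Q=\sup_{3Q}|p_Q|,\quad\beta_Q=\sup_{3Q}|g-p_Q|,\quad\alpha^2=\ell^d\sum_Q\alpha_Q^2,\quad\beta^2=\ell^d\sum_Q\beta_Q^2.
\]
The cubes $3Q$ have bounded overlap and mass at most $C\ell^d$. Therefore
\begin{align}\label{eq:ab}
\beta^2\le C\ell^{2m}J_m(g),\qquad\|g\|_n\le C(\alpha+\beta).
\end{align}

By A4), $3Q\cap\Omega$ contains a ball $G_Q$ of radius $c_0\ell$. Let $\chi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on $\frac14G_Q$ and supported in $\frac12G_Q$. We test $g$ against $\phi=\sum_Q\chi_Qp_Q$. Equivalence of norms on $\cP_{m-1}$ gives $\sup_{\frac14G_Q}|p_Q|\ge c\alpha_Q$. For large $K$, \eqref{eq:norming} applies to $\frac14G_Q$, so
\begin{align}\label{eq:lower}
(g,\phi)_n\ge\ell^d\sum_Q(c\alpha_Q^2-C\alpha_Q\beta_Q)\ge c\alpha^2-C\alpha\beta.
\end{align}
By scaling and bounded overlap, $\|(-\Delta)^m\phi\|_{L^2}\le C\ell^{-2m}\alpha$. For large $K$, Lemma~\ref{lem:disc} applies to $\phi$. Using $\|Ag\|_n\le\mu\|g\|_n$, we obtain
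\begin{align}\label{eq:upper}
(g,\phi)_n=(Ag,w)_n+(g,\phi-Aw)_n\le C(\mu+s^{2m})\ell^{-2m}\alpha\|g\|_n\le CK^{-2m}\alpha(\alpha+\beta).
\end{align}
Fix $K$ so large that \eqref{eq:lower} and \eqref{eq:upper} imply $\alpha\le C\beta$. Then \eqref{eq:ab} gives $\|g\|_n^2\le C\ell^{2m}J_m(g)$, and Lemma~\ref{lem:tail}~iii) gives the bound on $\tau(\cW_k)$. The rate follows from Proposition~\ref{prop:risk}~ii) and \eqref{eq:var}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:crit} (Critical sets)}\label{app:crit}

\begin{proof}
For $\zeta\in\cH_X$ and $f\in H^m_{\rm loc}$, the pairing $\langle\zeta,f\rangle$ depends only on the restriction of $f$ to $X$.

\emph{Odd $d$.} We use the Kelvin transform. Translate so that $0$ is an interior point of $X$, and suppose that $u=\eta*\zeta$ vanishes on $X$. Then $\zeta=(-\Delta)^mu$ vanishes near $0$. For $x\ne0$ put $x^*=x/\|x\|^2$ and $f^*(x)=\|x\|^af(x^*)$, so that $f^{**}=f$. The formula $\langle\zeta^*,f\rangle=\langle\zeta,f^*\rangle$ defines an element of $H^{-m}$ with compact support away from $0$. Since $\eta$ is radial and homogeneous of degree $a$, the identity $\|y\|\,\|x-y^*\|=\|x\|\,\|x^*-y\|$ gives $\eta*\zeta^*=u^*$ away from $0$. Thus $v=\eta*\zeta^*\in H^m_{\rm loc}$ has compact support, and
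\[
J_m(v)=\langle(-\Delta)^mv,v\rangle=\langle\zeta^*,u^*\rangle=\langle\zeta,u\rangle=0.
\]
Hence $v=0$, $\zeta^*=0$ and $\zeta=0$.

\emph{Even $d$.} Here $a=2q$. Let $\rho(x)=\|x\|^{2q}$ and let $\cN$ be the span of its translates, a space of polynomials closed under differentiation. Its dimension is at most $\dim\cP_{2q}=\binom{2m}d$, and it is four if $m=d=2$.

We first check that $\cP_q\subseteq\cN$. Since $\rho(x)=c\int_{\|\omega\|=1}(x\cdot\omega)^{2q}d\omega$, every nonzero homogeneous polynomial $p$ of degree $q$ satisfies $p(D)^2\rho=c\,(2q)!\int_{\|\omega\|=1}p^2>0$. So $p\mapsto p(D)\rho$ is a bijection on the homogeneous polynomials of degree $q$. Thus $\cN$ contains these polynomials and all their derivatives.

We have $\eta(sx)=s^a\{\eta(x)-t\rho(x)\}$, where $t$ is a fixed nonzero multiple of $\log s$. Distinct critical values $s_i$ therefore give distinct numbers $t_i$ and nonzero $\zeta_i\in\cH_X$ with $\eta*\zeta_i=t_i\,\rho*\zeta_i$ on $X$. It suffices to show that the polynomials $\rho*\zeta_i\in\cN$ are linearly independent.

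Otherwise take a shortest nontrivial relation $\sum_ic_i\,\rho*\zeta_i=0$. Then $\zeta=\sum_ic_i\zeta_i$ annihilates $\cN$, and
\[
\cE(\zeta,\zeta)=\sum_ic_it_i\langle\zeta,\rho*\zeta_i\rangle=0.
\]
By \eqref{eq:coercive}, $\zeta=0$, so the relation has at least two terms. Also, the polynomial $\sum_ic_it_i\,\rho*\zeta_i$ equals $\eta*\zeta=0$ on $X$, and hence vanishes everywhere. Eliminating one term between the two relations gives a shorter nontrivial one, a contradiction.
\end{proof}

To verify Remark~\ref{rem:square}, let $m=d=2$. For two points at angle $\theta$ on a circle of radius $r$,
\[
8\pi\,\eta(x-y)=2r^2(1-\cos\theta)\Big(\log r-\sum_{j\ge1}\frac{\cos j\theta}j\Big).
\]
The constant Fourier coefficient is $r^2(2\log r+1)$ and the coefficient of $\cos\theta$ is $-r^2(2\log r+3/2)$. Both are negative for $r=1/2$. So $\cE$ is negative definite on a three-dimensional space of measures on the circle inscribed in the unit square. If the square were critical, $\cE$ would be nonpositive on a four-dimensional subspace of $\cH_X$. This contradicts \eqref{eq:coercive}, which holds in codimension three.

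\subsection{Proof of Theorem~\ref{thm:sharp} (Leading constant)}\label{app:sharp}

\begin{proof}
Let $\mu=|\mu_{k+1}|$. All $o(1)$ terms tend to zero as $k\to\infty$, uniformly in $n\ge k$ and in the vectors involved. By Lemmas~\ref{lem:eig} and~\ref{lem:tail}, $\mu=o(1)$. Note that $(v,Aw)_n=\cE(v\nu_n,w\nu_n)$ and $\|v\nu_n\|_{-m}\le C\|v\|_n$ for all $v,w$.

\emph{Step 1: discarded vectors are almost orthogonal to the polynomials.} By \eqref{eq:coercive}, $\cE$ is coercive on a closed subspace of finite codimension in $\cH_X$. The operator representing it is thus a finite rank perturbation of an invertible operator. It is injective because $X$ is not critical, so it is invertible. Hence there are $\zeta_j\in\cH_X$ with $\eta*\zeta_j=t_j$ on $X$, where $t_1,\dots,t_M$ is the basis of $\cP_{m-1}$.

Fix $\eps>0$. Approximate $\zeta_j$ by a finite combination of point masses in $X$. Replace each point mass by the normalized restriction of $\nu_n$ to a small ball around it. The map $x\mapsto\delta_x$ is continuous into $H^{-m}$, so A5) gives, for all large $n$, vectors $w_j$ with
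\[
\|\zeta_j-w_j\nu_n\|_{-m}\le\eps,\qquad\|w_j\|_n\le C_\eps.
\]
Applying A5) to small balls around a unisolvent set also shows that the smallest eigenvalue of $T^tT/n$ is bounded away from zero. Therefore $\|Hg\|_n\le C\max_j|(g,t_j)_n|$ for all $g$.

Let $g\in\cU_k^\perp$. Expanding $Pg=g-Hg$ gives
\begin{align}\label{eq:energy}
(Pg,APg)_n\le\mu\|g\|_n^2+2\mu\|g\|_n\|Hg\|_n+C\|Hg\|_n^2.
\end{align}
Applying \eqref{eq:coercive} to $(Pg)\nu_n$, we deduce $\|g\nu_n\|_{-m}\le C(\sqrt\mu\,\|g\|_n+\|Hg\|_n)$. Since
\[
(g,t_j)_n=(Ag,w_j)_n+\cE(g\nu_n,\zeta_j-w_j\nu_n),
\]
it follows that
\[
\|Hg\|_n\le CC_\eps\,\mu\|g\|_n+C\eps\big(\sqrt\mu\,\|g\|_n+\|Hg\|_n\big),
\]
with $C$ independent of $\eps$. For small $\eps$ the last term can be absorbed on the left. As $\mu=o(1)$ and $\eps$ is arbitrary,
\begin{align}\label{eq:small}
\|Hg\|_n\le o(1)\sqrt\mu\,\|g\|_n.
\end{align}
For large $k$ this implies $\cU_k^\perp\cap\cT=\{0\}$, so $\dim\cW_k=k$ by Lemma~\ref{lem:tail}~ii).

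\emph{Step 2: truncation error and cross terms.} Let $f_2\in\cW_k''$, and write $f_2=Pg$ with $g\in\cU_k^\perp$. By \eqref{eq:energy} and \eqref{eq:small}, $\|g\|_n\le(1+o(1))\|f_2\|_n$ and $(f_2,Af_2)_n\le(1+o(1))\mu\|f_2\|_n^2$. So \eqref{eq:dual} gives
\begin{align}\label{eq:f2}
\|f_2\|_n^2\le(1+o(1))\,\mu\,J_m(f_2).
\end{align}
With Lemma~\ref{lem:tail}~i), this is the first assertion of the theorem.

Any $f_1\in\cW_k'$ has the form $PAv$ with $v\in\cU_k\cap\cT^\perp$, and $\|v\nu_n\|_{-m}^2\le(v,Av)_n=J_m(f_1)$. Since $Av\in\cU_k$ is orthogonal to $g$,
\begin{align}\label{eq:cross}
|(f_1,f_2)_n|=|(Av,Hg)_n|\le CJ_m(f_1)^{1/2}\|Hg\|_n\le o(1)\,\mu\,\{J_m(f_1)J_m(f_2)\}^{1/2}.
\end{align}

\emph{Step 3: comparison of risks.} Use the notation of Appendix~\ref{app:risk} with $\cV=\cW_k$. By F1), the operator $PA$ on $\cT^\perp$ is self-adjoint for the inner product $\cB$ and has eigenvalues $1/\gamma_l$, $l>M$. For $j>M$, the residual $e=PA\widetilde\varphi_j-\widetilde\varphi_j/\widetilde\gamma_j$ lies in $\cW_k''$ and satisfies $J_m(e)=(\widetilde\varphi_j,e)_n$. By \eqref{eq:cross}, $J_m(e)^{1/2}\le o(1)\mu J_m(\widetilde\varphi_j)^{1/2}$. Hence $1/\widetilde\gamma_j$ is within $o(1)\mu$ of some $1/\gamma_l$.

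Put $b^*=\max\{1/\gamma_{k+1-M},\ \max_{l>M}b_\lambda(1/\gamma_l)\}$, so that $\mu\le b^*$. Since $|b_\lambda'|\le1$, \eqref{eq:bias} and \eqref{eq:f2} give
\[
\|(I-S)f_i\|_n^2\le(1+o(1))\,b^*J_m(f_i),\qquad i=1,2,
\]
uniformly in $\lambda$. The vector $(I-S)^2f_1$ lies in $\cW_k'$, and its penalty is at most $J_m(f_1)$. So \eqref{eq:cross} also gives
\[
|((I-S)f_1,(I-S)f_2)_n|\le o(1)\,b^*\{J_m(f_1)J_m(f_2)\}^{1/2}.
\]
The squared bias is therefore at most $(1+o(1))L^2b^*$. The variance term is at most $V_k(\lambda)\le\frac k{k-M}V_{k-M}(\lambda)$. By Proposition~\ref{prop:risk}~iii), $R_\lambda(\cD_{k-M})=L^2b^*+V_{k-M}(\lambda)$. This proves the second assertion, and the rate follows from Theorem~\ref{thm:TDRB}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail} (Inconsistency)}\label{app:fail}

\begin{proof}
Since $d\ge2$, we have $m\ge2$. Write points as $(u,z)\in\R^{d-1}\times\R$. Let $f_0\in C_c^\infty(\R^d)$ agree on $[-1,1]^d$ with the $m$th power of the first coordinate. Constants without a subscript $n$ do not depend on $n$.

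\emph{Step 1: the design.} Fix a minimal set $Y\subset[0,1]^{d-1}$ that is unisolvent for polynomials of degree less than $m$ in $u$. Then $|Y|\le M$. We choose base points $u_1,\dots,u_n$ as follows. Each $\bar u\in Y$ occurs $m$ times, with indices denoted by $(\bar u,1),\dots,(\bar u,m)$; we call these indices a fibre. The other $n-m|Y|$ indices are called ordinary. Their base points are the first terms of a fixed equidistributed sequence of distinct points in $[0,1]^{d-1}\setminus Y$.

Let $A_0=\{\eta(u_i-u_j,0)\}/n$. Let $\cZ$ be the space of vectors that vanish at ordinary indices and sum to zero on each fibre. Then $\cZ\subseteq\ker A_0$.

On the ordinary indices, let $v_0$ be the residual of the least squares regression of $f_0(u_i,0)$ on polynomials of degree less than $m$ in $u$. On the fibres put $v_0=0$. By equidistribution,
\begin{align}\label{eq:v0}
\frac1n\sum_iv_{0,i}f_0(u_i,0)=\|v_0\|_n^2\to c_1>0.
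\end{align}
The vector $g=A_0v_0$ has uniformly bounded entries and takes a single value $g_{\bar u}$ on each fibre. Define $\xi\in\cZ$ by $\xi_{(\bar u,l)}=\sqrt n\,\{l-(m+1)/2\}$. Put $z=g+\xi$ and
\[
x_i=(u_i,\eps z_i),
\]
with $\eps>0$ so small that all inputs lie in $[-1,1]^d$. The inputs are distinct. A polynomial in $\cP_{m-1}$ that vanishes at them vanishes on the vertical lines over $Y$, and hence everywhere. The space $\cT=\{(p(u_i,z_i))_i:p\in\cP_{m-1}\}$ does not depend on $\eps$, and it contains $z$. The values $f_0(x_i)$ do not depend on $\eps$ either, and they are constant on fibres.

\emph{Step 2: a test vector.} Consider the functional $\Lambda(p)=n^{-1}\sum_iv_{0,i}\,p(u_i,z_i)$ on $\cP_{m-1}$. Its norm is bounded in $n$, because $z_i=g_i$ at ordinary indices. It vanishes on polynomials in $u$ alone. These polynomials form the common kernel of the fixed functionals $\partial_z^jp(\bar u,0)$, $\bar u\in Y$, $1\le j<m$. So $\Lambda$ is a combination of these functionals with bounded coefficients. By Taylor's formula it is also such a combination of the $\partial_z^jp(\bar u,g_{\bar u})$, $1\le j<m$. Lagrange interpolation along a fibre gives
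\[
\partial_z^jp(\bar u,g_{\bar u})=n^{-j/2}\sum_{l=1}^mc_{jl}\,p(\bar u,z_{(\bar u,l)}),\qquad\sum_{l=1}^mc_{jl}=0,
\]
with fixed numbers $c_{jl}$. Hence $\Lambda(p)=n^{-1}\sum_iv_{1,i}\,p(u_i,z_i)$ for some $v_1\in\cZ$ with entries $O(\sqrt n)$. At most $m|Y|$ of these entries are nonzero, so $\|v_1\|_n\le C$. For large $n$, the vector $v=v_0-v_1$ therefore satisfies
\begin{align}\label{eq:v}
v\in\cT^\perp,\qquad\|v\|_n\le C,\qquad(v,f_0)_n\ge c_1/2,\qquad A_0v=z-\xi,
\end{align}
where the third property follows from \eqref{eq:v0} and $(v_1,f_0)_n=0$.

\emph{Step 3: flattening.} Fix $n$ and let $\eps\to0$. The matrix $A_\eps$ of the design tends to $A_0$. There are $n-(m-1)|Y|$ distinct base points, so \eqref{eq:coercive} shows that $r=\mathrm{rank}\,A_0\ge n-mM$. The orthogonal projector onto the leading eigenspace $\cU_r^\eps$ of $A_\eps$ converges to the projector onto the range of $A_0$.

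A nonzero vector $e\in\mathrm{range}(A_0)\cap\cT^\perp$ is orthogonal to $\cZ$, and thus constant on fibres. So $\sum_ie_i\delta_{(u_i,0)}$ is a nonzero measure that annihilates $\cP_{m-1}$, and $(e,A_0e)_n>0$ by \eqref{eq:coercive}. By compactness there is $c_n>0$ such that, for all small $\eps$,
\[
(e,A_\eps e)_n\ge c_n\|e\|_n^2,\qquad e\in\cU_r^\eps\cap\cT^\perp.
\]
Let $w=p+A_\eps e\in\cW_r$ with $p\in\cT$, $e\in\cU_r^\eps\cap\cT^\perp$ and $\|w\|_n=1$. Then $c_n\|e\|_n^2\le(e,w)_n\le\|e\|_n$, so $\|e\|_n\le1/c_n$. By \eqref{eq:v} and $z\in\cT$,
\[
(v,w)_n=(A_\eps v,e)_n=((A_\eps-A_0)v,e)_n-(\xi,e)_n.
\]
Both terms tend to zero uniformly in $w$, the second because $\xi\in\ker A_0$. So the orthogonal projection $\Pi v$ of $v$ onto $\cW_r$ tends to zero.

Choose $\eps=\eps_n$ with $|(\Pi v,f_0)_n|\le c_1/4$. For every $w\in\cW_r$,
\[
C\|f_0-w\|_n\ge(v-\Pi v,f_0-w)_n=(v,f_0)_n-(\Pi v,f_0)_n\ge c_1/4.
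\]
Since $\cW_k\subseteq\cW_r$ for $k\le n-mM$, the theorem follows.
\end{proof}

\end{document}
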